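# The Bai–Pollicott Algorithm as a Rational Approximation: Optimality and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Markovian product of positive invertible $d\times d$ matrices, the $n$-th Bai–Pollicott estimate of the top Lyapunov exponent is a rational function of degree at most $n$ in the transition probabilities. Its error is known to be $O(\exp(-cn^{d/(d-1)}))$. We prove that, for almost every tuple of matrices, no rational functions of degree $n$ do better on a set of positive measure, apart from the value of $c$. When $d=2$ this holds for every tuple without a common positive left or right eigenvector. Under a weaker non-degeneracy condition, the algorithm gains digits at asymptotically the same rate for almost every transition matrix. We compute this rate for non-degenerate tuples with a Lorentzian symmetry. The exponent $d/(d-1)$ is also sharp for i.i.d. products, for almost every tuple and almost every probability vector.

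## 1 Introduction

### 1.1 Background

Let $M_1,\dots,M_k$ be invertible $d\times d$ matrices with positive entries, where $k,d\ge2$. Let $i_1,i_2,\dots$ be a Markov chain with positive transition matrix $P=(p_{ij})$. By the theorem of Furstenberg and Kesten [8], the limit
$$\gamma(P)=\lim_{n\to\infty}\frac1n\log\|M_{i_n}\cdots M_{i_1}\|$$
exists and is constant almost surely. It is called the top *Lyapunov exponent*.

Following the cycle expansions of Mainieri [13], Bai [1] and Pollicott [15] estimated $\gamma$ for i.i.d. products by truncating a Fredholm determinant. Jurga and Morris [11] gave effective error bounds for $d=2$, and Wang and Steinsaltz [20] extended the method to Markovian products. The $n$-th estimate $\gamma^{(n)}$ satisfies
$$|\gamma^{(n)}-\gamma|=O\big(\exp(-cn^{d/(d-1)})\big).\tag{1}$$

The formulas of [20] show that $\gamma^{(n)}$ is a rational function of $P$ of degree at most $n$. We ask how it compares with the *best* rational function of that degree, whose coefficients may depend on the matrices in any way. In particular, is the deterioration of (1) with the dimension caused by the method, or by the function $\gamma(P)$ itself?

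We show that it is generically caused by the function. The hypotheses below are explicit and are given in Definition 1.1. Almost every tuple is generic, and generic tuples are non-degenerate.

- For a generic tuple, every rational function of degree $n$ differs from $\gamma$ by at least $\exp(-Cn^{d/(d-1)})$, outside a set of transition matrices whose measure tends rapidly to zero (Theorem 5.2).
- For a non-degenerate tuple, $-\log\sup_{j\ge n}|\gamma^{(j)}-\gamma|$ has exact order $n^{d/(d-1)}$ for almost every $P$, and is independent of $P$ up to $O(n\log n)$. We find the leading constant when the tuple is also Lorentzian (Theorem 6.1).
- For a generic tuple, the same order and independence hold for i.i.d. products and almost every probability vector (Theorem 6.2).

For the test pair of $2\times2$ matrices used in [15, 11], the leading constant is $0.9624\ldots$ for almost every i.i.d. law and $0.5560\ldots$ for almost every Markov chain (Corollary 6.3). Thus passing to Markov chains can strictly slow the algorithm down.

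We know of no earlier lower bound for these errors. Peres [14] proved that $\gamma$ is analytic in the probabilities, and quantitative local versions appear in [19]. The closest lower bounds concern eigenvalues of transfer operators. Fried [7] gave examples with the slowest possible decay. Bandtlow and Naud [4] and Jézéquel [10] obtained optimal exponents, along subsequences, for dense sets of analytic maps.

From [4, 10], and ultimately from Christiansen [6], we borrow the idea of spreading a lower bound through a holomorphic family from one solvable member. Eigenvalue bounds alone do not answer our question, because $\gamma$ is a quotient of two entire functions whose zeros may cancel. Our solvable member is a chain with an absorbing state, where the first variation of $\gamma$ can be computed together with its poles.

### 1.2 Basic definitions and structure of the paper

Put $m=d-1$ and $\kappa=d/m=1+1/m$. For a positive invertible matrix $S$, let $\rho(S)$ be its Perron eigenvalue. Let $\mu(S)=(\mu_1,\dots,\mu_m)$ list the other eigenvalues divided by $\rho(S)$, and set
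$$\Delta(S)=\prod_{l=1}^m(1-\mu_l),\qquad v(S)=\prod_{l=1}^m\frac1{\log(1/|\mu_l|)}.$$
For $w>0$ put $\theta(w)=\frac md\,(m!/w)^{1/m}$. Let $\ell_i$ and $r_i$ be the positive left and right eigenvectors of $M_i$, with $\ell_ir_i=1$.

For any complex $k\times k$ matrix $P$ define
$$f(z,t,P)=\exp\Big(-\sum_{n\ge1}\frac{z^n}n\sum_{i_1,\dots,i_n}p_{i_1i_2}\cdots p_{i_ni_1}\frac{\rho(M_{i_n}\cdots M_{i_1})^t}{\Delta(M_{i_n}\cdots M_{i_1})}\Big)=\sum_{n\ge0}a_n(t,P)z^n.\tag{2}$$
The coefficient $a_n$ is a homogeneous polynomial of degree $n$ in $P$. The estimates are
$$\gamma^{(n)}=\frac{N_n}{D_n},\qquad N_n=\sum_{j\le n}\partial_ta_j(0,P),\qquad D_n=\sum_{j\le n}j\,a_j(0,P).$$
Write $N$ and $D$ for the infinite sums. By [20, Theorem 5.4 and its proof], $D(P)\ne0$ and $\gamma(P)=N(P)/D(P)$ whenever $P$ is positive and stochastic. Hence
$$\gamma^{(n)}-\gamma=\frac{H_n}{DD_n},\qquad\text{where } H_n=N_nD-ND_n.\tag{3}$$
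We put $\varepsilon_n(P)=\sup_{j\ge n}|\gamma^{(j)}(P)-\gamma(P)|$, which is defined for all large $n$.

**Definition 1.1.** The tuple $(M_1,\dots,M_k)$ is called

(a) *non-degenerate* if $\ell_iM_j^sr_i\ne\rho(M_i)^s$ for some $i\ne j$ and some $s\ge1$;

(b) *generic* if, after relabelling, $\mu=\mu(M_2)$ satisfies
$$|1-\mu^\beta|\ge e^{-K_0|\beta|}\qquad(\beta\in\mathbb Z^m\setminus\{0\})\tag{4}$$
for some $K_0$, and $\ell_1\Pi_lr_1\ne0$ for $0\le l\le m$, where $M_2=\rho(M_2)(\Pi_0+\sum_l\mu_l\Pi_l)$ is the spectral decomposition;

(c) *Lorentzian* if there is a real symmetric matrix $J$ of signature $(1,m)$ such that $JM_j$ is symmetric and $r_j^TJr_j>0$ for every $j$.

Here $\mu^\beta=\prod\mu_l^{\beta_l}$ and $|\beta|=\sum|\beta_l|$. Note that (4) forces the eigenvalues of $M_2$ to be simple.

Dividing all the matrices by one positive number shifts $\gamma$ and $\gamma^{(n)}$ by the same constant. It changes neither $H_n$ nor the conditions above, so we may normalise one Perron eigenvalue to be $1$.

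We use two complex affine parameter spaces. The *Markov space* consists of the matrices with row sums $1$, with coordinates $p_{ij}$, $j\ge2$. The *i.i.d. space* consists of those whose rows all equal one vector $(p_1,\dots,p_k)$, with coordinates $p_2,\dots,p_k$. Measure means Lebesgue measure in these coordinates, and "almost every $P$" refers to positive stochastic matrices.

We write $\|h\|_R$ for the maximum of $|h|$ on the polydisc of radius $R$ about $0$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

Section 2 contains the upper bounds, and Section 3 the facts we need about entire functions. Section 4 studies the absorbing chain. Rational approximation is treated in Section 5, and the algorithm itself in Section 6. Section 7 examines the hypotheses and completes the picture for $d=2$.

## 2 Transfer Operators and Upper Bounds

In this section we bound the growth of $f$. We begin with a single matrix $S$. Write $\mu=\mu(S)$, $L_\alpha=\log|\mu^{-\alpha}|$ and
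$$F_S(z)=\exp\Big(-\sum_{n\ge1}\frac{z^n}{n\Delta(S^n)}\Big)=\prod_{\alpha\in\mathbb N_0^m}(1-z\mu^\alpha).$$
We abbreviate $F_{M_j}$ to $F_j$.

**Lemma 2.1.** (a) *As $L\to\infty$, the mean of $\log|F_S|$ on $|z|=e^L$, its maximum there, and $\sum_\alpha\log(1+e^L|\mu^\alpha|)$ all equal $v(S)L^d/d!+O(L^m)$.*

(b) *If $\mu$ satisfies (4), then for $\alpha\neq0$,*
$$\log\prod_{\beta\ne\alpha}|1-\mu^{\beta-\alpha}|\ge v(S)L_\alpha^d/d!-CL_\alpha^m.$$

*Proof.* Each interval $[T,T+1]$ with $T\ge0$ contains $O((1+T)^{m-1})$ of the numbers $L_\beta$. Comparison with an integral gives
$$\sum_\beta(L-L_\beta)^+=v(S)L^d/d!+O(L^m).$$
By Jensen's formula this sum is the mean in (a). The third quantity in (a) exceeds it by $\sum_\beta\log(1+e^{-|L-L_\beta|})=O(L^{m-1})$, and the maximum lies between the two.

For (b) put $L=L_\alpha$. If $|L_\beta-L|>1$, then
$$\log|1-\mu^{\beta-\alpha}|\ge(L-L_\beta)^+-2e^{-|L-L_\beta|}.$$
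There are $O(L^{m-1})$ other factors, and by (4) each is at least $e^{-CL}$. ∎

A *chart* consists of a real linear form $\psi$ and a bounded domain $\Omega\subset\{\zeta\in\mathbb C^d:\psi(\zeta)=1\}$, invariant under complex conjugation, such that
$$\operatorname{Re}\psi(M_j\zeta)>0,\qquad \widehat M_j\zeta:=M_j\zeta/\psi(M_j\zeta)\in\Omega\qquad(\zeta\in\overline\Omega,\ 1\le j\le k).$$

One chart comes from Rugh's complex cone [16]. Take $\psi(\zeta)=\sum\zeta_a$ and define $\Omega$ by $\operatorname{Re}\zeta_a\bar\zeta_b>0$ for all $a,b$. On $\overline\Omega$ these numbers are non-negative with sum $1$, and $\operatorname{Re}\zeta_a=\sum_b\operatorname{Re}\zeta_a\bar\zeta_b$. Boundedness and both displayed conditions follow. Shrinking the imaginary part joins any point of $\Omega$ to the real simplex, so $\Omega$ is connected.

Given a chart, define operators on the Bergman space $A^2(\Omega)$ and on $A^2(\Omega)^{\oplus k}$ by
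$$(K_{j,t}\phi)(\zeta)=\psi(M_j\zeta)^t\phi(\widehat M_j\zeta),\qquad \mathcal L_{t,P}=(p_{ij}K_{j,t})_{i,j}.$$
We use two facts about a holomorphic map $T$ taking a bounded domain $\Omega\subset\mathbb C^m$ into a compact subset of itself.

- The singular values of $\phi\mapsto\phi\circ T$ on $A^2(\Omega)$ satisfy $s_n\le Ce^{-cn^{1/m}}$ [2].
- The map has a unique fixed point $\zeta_0$, and the eigenvalues of $T'(\zeta_0)$ have modulus less than $1$. If $T$ and a holomorphic weight $u$ are continuous on $\overline\Omega$, then $\phi\mapsto u\cdot\phi\circ T$ has trace $u(\zeta_0)/\det(I-T'(\zeta_0))$ [3, Theorem 4.2 and its proof].

For a product $S$ of our matrices, the fixed point of $\widehat S$ is real by uniqueness. It is an eigenvector with a positive eigenvalue, and the eigenvalues of the derivative are the other eigenvalues of $S$ divided by this one. So this eigenvalue is $\rho(S)$, and the trace of the corresponding product of the $K_{j,t}$ is $\rho(S)^t/\Delta(S)$. Therefore $f(z,t,P)=\det(I-z\mathcal L_{t,P})$ in every chart.

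**Lemma 2.2.** *There is $w>0$ such that, as $L\to\infty$,*
$$\log|f(z,t,P)|\le(w+o(1))L^d/d!\qquad\text{uniformly for }|t|\le1,\ |z|\,\|P\|\le e^L.$$
*For a Lorentzian tuple one may take $w=\sum_jv(M_j)$.*

*Proof.* The operator $\mathcal L_{t,P}$ is $\bigoplus_jK_{j,0}$ followed by an operator of norm at most $C\|P\|$. Hence
$$|f|\le\prod_j\prod_n\big(1+Ce^Ls_n(K_{j,0})\big),$$
which gives the first claim.

In the Lorentzian case choose coordinates with $J=\operatorname{diag}(1,-1,\dots,-1)$. The $J$-orthogonal complement of $r_j$ is invariant under $M_j$, and $J$ is negative definite on it. By the spectral theorem,
$$M_j=\rho(M_j)\,\Lambda_j\operatorname{diag}(1,\mu(M_j))\,\Lambda_j^{-1},\qquad\Lambda_j\in O(1,m).$$
In particular, $M_j$ maps nonzero vectors of the closed forward light cone into its interior. Each $\Lambda_j$ acts projectively as an automorphism of the unit ball of $\mathbb C^m$. It follows that the first coordinate and this ball form a chart.

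Automorphisms of the ball induce bounded invertible operators on its Bergman space. So $K_{j,0}$ is similar to the operator that is diagonal in the orthogonal basis of monomials, with entries $\mu(M_j)^\alpha$. Lemma 2.1(a) finishes the proof. ∎

Cauchy's estimate with $L=(m!\,n/w)^{1/m}$ now gives
$$|a_n(0,P)|+|\partial_ta_n(0,P)|\le\|P\|^n\exp\big(-(\theta(w)+o(1))n^\kappa\big).$$
Thus $N$ and $D$ are entire functions of $P$. On either parameter space, for every fixed $R$,
$$\|H_n\|_R\le\exp\big(-(\theta(w)+o(1))n^\kappa\big),\tag{5}$$
which recovers (1). Moreover, uniformly in $n$ and $L\ge0$,
$$\|h\|_{e^L}\le\exp\big(C(1+L)^d\big)\qquad\text{for }h\in\{N,D,N_n,D_n,H_n\}.\tag{6}$$

## 3 Entire Functions of Slow Growth

The goal of this section is Corollary 3.3. It converts a lower bound for $H_n$ at one complex parameter into a lower bound for the error almost everywhere.

**Lemma 3.1.** *Let $h(z)=\sum h_jz^j$ be entire.*

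(a) *If $\log\|h\|_{e^L}\asymp L^d$ as $L\to\infty$, then $\sup_{j>n}|h_j|\ge e^{-Cn^\kappa}$.*

(b) *If $\log\|h\|_{e^L}\sim wL^d/d!$ with $w>0$, then $\sup_{j>n}|h_j|\ge\exp(-(\theta(w)+o(1))n^\kappa)$.*

*Proof.* (a) Take $L=Bn^{1/m}$, with $B$ so large that $\|h\|_{e^L}\ge e^{2nL}$ for large $n$. In $\sum|h_j|e^{jL}$, the terms with $j\le n$ contribute $O(e^{nL})$. Cauchy's estimate gives $|h_j|\le Ce^{-cj^\kappa}$, so the terms with $j>B'n$ contribute $O(1)$ if $B'$ is large. Hence $|h_j|e^{jL}\ge1$ for some $j\in(n,B'n]$.

(b) Cauchy's estimate gives $|h_j|\le\exp(-(\theta(w)+o(1))j^\kappa)$. The strictly concave function $x\mapsto xL-\theta(w)x^\kappa$ has maximum $wL^d/d!$, attained at $x=wL^m/m!$. Fix $\eta>0$ and choose $L$ so that this point is $(1+\eta)n$.

The terms with $j\notin(n,(1+2\eta)n]$ contribute at most $\exp(wL^d/d!-c_\eta n^\kappa)$. So one of the remaining terms satisfies
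$$|h_j|e^{jL}\ge\exp\big(wL^d/d!-o(n^\kappa)\big)\ge\exp\big(jL-\theta(w)j^\kappa-o(n^\kappa)\big).$$
Now let $\eta\to0$. ∎

The Remez inequality of Brudnyi and Ganzburg [5] states that
$$\sup_{[0,1]^q}|Q|\le(4q/|E|)^{\deg Q}\sup_E|Q|$$
for a real polynomial $Q$ and a set $E\subset[0,1]^q$ of measure $|E|>0$. It extends to complex coefficients by considering $\operatorname{Re}(e^{i\vartheta}Q)$. By Bernstein's growth inequality in each variable, the left side may be replaced by $\|Q\|_R$ if $4q$ is replaced by a constant $C(q,R)$. We need the following standard kind of extension.

**Lemma 3.2.** *Let $h\not\equiv0$ be entire on $\mathbb C^q$, let $R,L\ge1$, and let $\nu\ge1$ be an integer with $\|h\|_{Re^L}\le e^{\nu L}\|h\|_R$. For $e^{-L}\le\delta\le1$, the set*
$$E=\{y\in[0,1]^q:|h(y)|\le\delta^\nu\|h\|_R\}$$
*has measure at most $C(q,R)\,\delta^{1/3}$.*

*Proof.* Assume $\|h\|_R=1$, and let $Q$ be the Taylor polynomial of $h$ of degree $2\nu+1$. Cauchy's estimate for the homogeneous parts gives
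$$\|h-Q\|_R\le e^{\nu L}\sum_{j\ge2\nu+2}e^{-jL}\le\tfrac12\delta^\nu.$$
So $\|Q\|_R\ge1/2$, while $|Q|\le2\delta^\nu$ on $E$. The Remez inequality gives $1/4\le(C/|E|)^{3\nu}\delta^\nu$. ∎

**Corollary 3.3.** *On either parameter space, fix $R\ge1$ and put $e_n=-\log\sup_{j\ge n}\|H_j\|_R$. Suppose $e_n=O(n^\kappa)$. Then for almost every $P$ in that space,*
$$-\log\varepsilon_n(P)=e_n+O(n\log n).$$

*Proof.* Since $D_j(P)\to D(P)\ne0$, equation (3) gives $\varepsilon_n(P)=O(e^{-e_n})$.

By (5), the supremum defining $e_n$ is attained at some $j(n)\ge n$. By (6), Lemma 3.2 applies to $H_{j(n)}$ for large $n$, with $L=n^{1/m}$, $\nu=O(n)$ and $\delta=n^{-6}$. The exceptional sets have summable measures. By the Borel–Cantelli lemma, almost every $P$ satisfies $|H_{j(n)}(P)|\ge n^{-Cn}e^{-e_n}$ for all large $n$. Now use (3) again. ∎

## 4 Perturbation of an Absorbing Chain

In this section we compute the first variation of $N/D$ along a line of absorbing chains and find its poles. Normalise $\rho(M_1)=1$. Let $P(a,x)$ be the matrix with entries
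$$p_{11}=1-a,\quad p_{12}=a,\quad p_{21}=1-x,\quad p_{22}=x,\quad p_{j1}=p_{jj}=\tfrac12\ \ (j\ge3),$$
and all other entries zero. For small $|x|$ put
$$u_s=\ell_1M_2^sr_1>0,\qquad\Gamma(x)=\sum_{s\ge0}x^s\log\frac{u_{s+1}}{u_s}.$$
Similar series occur in the exact formulas for products containing a singular matrix [12].

**Lemma 4.1.** *There is a constant $c_*\ne0$ such that, at $P=P(0,x)$,*
$$f(z,0,P)=F_1(z)F_2(xz)\prod_{j\ge3}F_j(z/2),\qquad N=0,\qquad D=c_*F_2(x),\qquad\partial_aN=D\,\Gamma(x).$$
*In particular, $\Gamma$ extends meromorphically to $\mathbb C$, it is holomorphic on $|x|<1$, and $F_2\Gamma$ is entire.*

*Proof.* When $a=0$, only constant words contribute to (2). Thus $f=F_1(z)\Psi(z,t)$, where
$$\Psi(z,t)=F_2\big(xz\rho(M_2)^t\big)\prod_{j\ge3}F_j\big(z\rho(M_j)^t/2\big).$$
As $F_1$ has a simple zero at $1$, the first three formulas hold with $c_*=F_1'(1)\prod_{j\ge3}F_j(1/2)$.

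The non-constant words that contribute to first order in $a$ are the $n+s$ cyclic rotations of $1^n2^s$, for $n,s\ge1$. Hence, at $a=0$,
$$\partial_af=-zF_1'(z)\Psi-(1-x)F_1(z)\Psi\,\Sigma(z),\qquad\Sigma(z)=\sum_{n,s\ge1}z^{n+s}x^{s-1}\frac{\rho(M_2^sM_1^n)^t}{\Delta(M_2^sM_1^n)}.$$

Take $t\in[-1,1]$. By the Birkhoff–Hopf theorem [9], there is $\tau<1$ with $|\mu_l(S)|\le\tau$ for every product $S$ of our matrices, so $1/\Delta$ is bounded. Also $M_1^n\to r_1\ell_1$, which is a positive matrix of rank one. Therefore the quotient in $\Sigma$ is bounded by $C^s$ uniformly in $n$, and it tends to $u_s^t$ as $n\to\infty$.

For small $|x|$ the formula for $\partial_af$ thus holds throughout $|z|<1$, and $(1-z)\Sigma(z)\to\sum_sx^{s-1}u_s^t$ as $z\uparrow1$. Consequently
$$\partial_af\big|_{z=1}=F_1'(1)\Psi(1,t)\Big[(1-x)\sum_{s\ge1}x^{s-1}u_s^t-1\Big].$$
The bracket vanishes at $t=0$. Since $u_0=1$, its $t$-derivative there is $\Gamma(x)$. This proves the last formula. The remaining claims follow because $\partial_aN$ is entire and $F_2$ has no zeros in $|x|<1$. ∎

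**Lemma 4.2.** (a) *If $u_s\ne1$ for some $s$, then $\Gamma$ has a pole.*

(b) *If the tuple is generic and $\mu=\mu(M_2)$, then $|(F_2\Gamma)(\mu^{-\alpha})|\ge c$ for all $\alpha\in\mathbb N_0^m\setminus\{0\}$.*

*Proof.* (a) If $\Gamma$ is entire, then $u_s$ converges to a limit $u_\infty$ faster than any exponential. The sequence $u_s-u_\infty$ satisfies the linear recurrence with characteristic polynomial $(X-1)\det(X-M_2)$. This polynomial has nonzero constant term, so a nonzero solution can decay at most exponentially. Hence $u_s=u_\infty=u_0=1$ for all $s$.

(b) We have $u_s=c_0\rho(M_2)^s(1+\sum_lc_l\mu_l^s)$, with every $c_l\ne0$. For $s\ge s_0$, with $s_0$ large, there is an absolutely convergent expansion
$$\log\Big(1+\sum_lc_l\mu_l^s\Big)=\sum_{\alpha\ne0}b_\alpha\mu^{s\alpha},\qquad b_\alpha=\frac{(-1)^{|\alpha|-1}}{|\alpha|}\,\frac{|\alpha|!}{\alpha!}\prod_lc_l^{\alpha_l}.$$
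Note that $|b_\alpha|\ge e^{-C|\alpha|}$. Up to a polynomial, $\Gamma(x)$ equals
$$\frac{\log\rho(M_2)}{1-x}+\sum_{\alpha\ne0}b_\alpha(\mu^\alpha-1)\frac{(x\mu^\alpha)^{s_0}}{1-x\mu^\alpha}.$$
The numbers $\mu^\alpha$ are distinct by (4), so
$$(F_2\Gamma)(\mu^{-\alpha})=b_\alpha(\mu^\alpha-1)\prod_{\beta\ne\alpha}(1-\mu^{\beta-\alpha}).$$
These values are nonzero, and their moduli tend to infinity by Lemma 2.1(b). ∎

## 5 Rational Approximation of the Lyapunov Exponent

Throughout this section the tuple is generic and $\rho(M_1)=1$. We first show that $\Gamma$ is hard to approximate. A determinant then carries this fact from the absorbing chains to the positive ones. It plays the role of the Hankel determinants in the theory of rapid rational approximation (see [17]).

Write $|\cdot|_2$ for the norm of the Hardy space $H^2$ of the unit disc, that is, the Euclidean norm of the Taylor coefficients. Let $X_n$ be the space of pairs $(U,V)$ of polynomials in $x$ of degree less than $2n$, with norm $(|U|_2^2+|V|_2^2)^{1/2}$. It has dimension $4n$.

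**Lemma 5.1.** *For every unit vector $(U,V)\in X_n$, the entire function $G=F_2\,(V\Gamma-U)$ satisfies $|G|_2\ge e^{-Cn^\kappa}$.*

*Proof.* Choose $2n$ nonzero multi-indices with $|\alpha|\le Cn^{1/m}$, and put $x_\alpha=\mu^{-\alpha}$. These points satisfy $1<|x_\alpha|\le R:=e^{Cn^{1/m}}$. By (4) their mutual distances are at least $e^{-Cn^{1/m}}$.

Since $F_2(x_\alpha)=0$, Lemma 4.2(b) gives $|V(x_\alpha)|\le C\|G\|_R$. Lagrange interpolation at these points yields
$$|V|_2\le e^{Cn^\kappa}\|G\|_R.$$
On $|x|=1/2$ we have $U=V\Gamma-G/F_2$, so $|U|_2\le C4^n(|V|_2+\|G\|_R)$. As $(U,V)$ is a unit vector, it follows that $\|G\|_R\ge e^{-Cn^\kappa}$.

On the other hand, $\|G\|_{2R^2}\le e^{Cn^\kappa}$ by (6) and Lemma 4.1. Hadamard's three circles theorem gives $\|G\|_R^2\le\|G\|_{1/2}\|G\|_{2R^2}$. The lemma follows, because $\|G\|_{1/2}\le2|G|_2$. ∎

A rational function on the Markov space has *degree at most $n$* if it is a quotient of two complex polynomials of total degree at most $n$. We can now prove the main result.

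**Theorem 5.2.** *For a generic tuple there is a constant $C$ with the following property. For every $n\ge1$ and every rational function $\mathcal R$ of degree at most $n$, the set of positive stochastic matrices $P$ with*
$$|\gamma(P)-\mathcal R(P)|\le\exp\big(-Cn^{d/(d-1)}\big)$$
*has measure at most $C\exp(-n^{1/(d-1)}/3)$.*

*Proof.* Put $L=n^{1/m}$. Write the coordinates of $P$ as $(x,y)$, where $x=p_{22}$ and $y\in\mathbb C^q$ with $q=k(k-1)-1$. Then $P(a,x)=(x,y(a))$, and $y(a)$ lies in the closed unit polydisc when $|a|\le1$. Define linear maps $T(y):X_n\to H^2$ by
$$T(y)(U,V)=V\,N(\cdot,y)-U\,D(\cdot,y).$$

*Part 1. A determinant which is rarely small.* Let $T_0(U,V)=c_*F_2\,(V\Gamma-U)$. By Lemma 5.1, all $4n$ singular values of $T_0$ are at least $e^{-Cn^\kappa}$. Let $\mathsf E:H^2\to X_n$ be the orthogonal projection onto the range of $T_0$, followed by an isometry of that range onto $X_n$. Then
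$$\Phi(y)=\det\big(\mathsf E\,T(y)\big)$$
is an entire function of $y$.

By Lemma 4.1, $N(\cdot,y(a))=a\,c_*F_2\Gamma+O(a^2)$ and $D(\cdot,y(a))=c_*F_2+O(a)$. Taking a factor $a$ out of each of the $2n$ columns belonging to $V$, we obtain
$$\Phi(y(a))=a^{2n}\big(\det(\mathsf ET_0)+O(a)\big).$$
Cauchy's estimate gives $\|\Phi\|_1\ge|\det(\mathsf ET_0)|\ge e^{-Cn^{\kappa+1}}$. By (6), $\|\Phi\|_{e^L}\le e^{Cn^{\kappa+1}}$.

Since $n^{\kappa+1}=n^2L$, Lemma 3.2 applies with $\nu=O(n^2)$ and $\delta=e^{-L}$. It gives a set $Y_n$ of measure at most $Ce^{-L/3}$ such that
$$|\Phi(y)|\ge e^{-Cn^{\kappa+1}}\qquad(y\in[0,1]^q\setminus Y_n).\tag{7}$$

*Part 2. One good approximation produces many small singular values.* Fix $y\in[0,1]^q\setminus Y_n$. Let $(U,V)$ be a unit vector with both degrees at most $n$, and put $G=T(y)(U,V)$. The pairs $(QU,QV)$ with $\deg Q<n$ form an $n$-dimensional subspace of $X_n$, and
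$$|T(y)(QU,QV)|_2=|QG|_2\le\sqrt n\,|Q|_2|G|_2.$$

The Mahler measure of a polynomial $W$ is multiplicative and lies between $2^{-\deg W}|W|_2$ and $|W|_2$. Hence $(QU,QV)$ has norm at least $4^{-n}|Q|_2$. By the min–max principle, $n$ of the singular values of $\mathsf ET(y)$ are at most $\sqrt n\,4^n|G|_2$. The other $3n$ are at most $C$. Comparing their product with (7) and taking $n$-th roots gives
$$|G|_2\ge e^{-Cn^\kappa}.\tag{8}$$

*Part 3. Conclusion.* For almost every $y\in[0,1]^q\setminus Y_n$ we can write $\mathcal R(\cdot,y)=U/V$, with $(U,V)$ as in Part 2 and $V\not\equiv0$. By (8) and (6), the function $G=VN-UD$ satisfies
$$\|G\|_1\ge e^{-Cn^\kappa},\qquad\|G\|_{e^L}\le e^{Cn^\kappa}.$$
Apply Lemma 3.2 in the variable $x$, with $\nu=O(n)$ and $\delta=e^{-L}$. It gives $|G(x)|\ge e^{-Cn^\kappa}$ for all $x\in[0,1]$ outside a set of measure at most $Ce^{-L/3}$.

At a positive stochastic matrix $(x,y)$ with $V(x)\ne0$, we have $|\gamma-\mathcal R|=|G|/|VD|$ and $|VD|\le C\sqrt n$. None of the constants depends on $y$ or $\mathcal R$, so Fubini's theorem completes the proof. ∎

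**Corollary 5.3.** *Let the tuple be generic.*

(a) *Let $\mathcal K$ be a compact set of positive stochastic matrices which has positive measure. Then, as $n\to\infty$,*
$$-\log\inf_{\deg\mathcal R\le n}\sup_{\mathcal K}|\gamma-\mathcal R|\ \asymp\ -\log\sup_{\mathcal K}|\gamma-\gamma^{(n)}|\ \asymp\ n^{d/(d-1)}.$$

(b) *For almost every $P$, we have $-\log|\gamma^{(n)}(P)-\gamma(P)|\asymp n^{d/(d-1)}$ as $n\to\infty$.*

*Proof.* The upper bounds for the errors follow from (3) and (5). The lower bounds follow from Theorem 5.2, together with the Borel–Cantelli lemma in case (b). ∎

## 6 The Convergence Rate of the Bai–Pollicott Algorithm

For the algorithm itself a single pole of $\Gamma$ is enough. This allows a weaker hypothesis and gives an explicit constant.

**Theorem 6.1.** *Let the tuple be non-degenerate and put $v=\sum_jv(M_j)$. There is a sequence $e_n$, depending only on the tuple, such that*
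$$cn^\kappa\le e_n\le(\theta(v)+o(1))\,n^\kappa$$
*for large $n$, and such that almost every transition matrix $P$ satisfies*
$$-\log\varepsilon_n(P)=e_n+O(n\log n).$$
*If the tuple is also Lorentzian, then for almost every $P$,*
$$\lim_{n\to\infty}\frac{-\log\varepsilon_n(P)}{n^{d/(d-1)}}=\frac{d-1}d\left(\frac{(d-1)!}{\sum_jv(M_j)}\right)^{1/(d-1)}.$$

*Proof.* Relabel and normalise so that $\rho(M_1)=1$ and $u_s\ne1$ for some $s$. By Lemma 4.2(a), $\Gamma$ has a pole $x_0$, of some order $\sigma\ge1$. We have $|x_0|\ge1$. Put $P_0=P(0,x_0)$ and $R=|x_0|+2$.

By Lemma 4.1, on the line $a=0$ and away from the zeros of $F_2$,
$$\partial_a(H_n/D)=\partial_aN_n-\Gamma D_n.$$
Multiply by $(x-x_0)^{\sigma-1}$ and integrate over a fixed small circle about $x_0$. The left side gives $O(\|H_n\|_R)$. Since $N_n$ and $D_n$ are polynomials, the right side gives a fixed nonzero multiple of $D_n(P_0)$. Thus $|D_n(P_0)|\le C\|H_n\|_R$.

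As $ja_j(0,P)=D_j-D_{j-1}$, we obtain
$$\sup_{j\ge n}\|H_j\|_R\ge c\,\sup_{j>n}|a_j(0,P_0)|.$$
By Lemmas 4.1 and 2.1(a), $\log\|f(\cdot,0,P_0)\|_{e^L}\sim vL^d/d!$. Lemma 3.1(b) now shows that $e_n=-\log\sup_{j\ge n}\|H_j\|_R$ is at most $(\theta(v)+o(1))n^\kappa$.

By (5), $e_n\ge(\theta(w)+o(1))n^\kappa$, and we may take $w=v$ in the Lorentzian case. Corollary 3.3 finishes the proof. ∎

The i.i.d. laws form a null set in the Markov space, so they require a separate argument.

**Theorem 6.2.** *Let the tuple be generic. There is a sequence $e_n'\asymp n^{d/(d-1)}$, depending only on the tuple, such that for almost every probability vector the corresponding i.i.d. product satisfies*
$$-\log\varepsilon_n=e_n'+O(n\log n).$$

*Proof.* This time normalise $\rho(M_2)=1$, and write $\mu=\mu(M_2)$.

*Part 1. Reduction to one entire function.* Consider the line $(a,1-a,0,\dots,0)$ in the i.i.d. space. At $a=0$ we have $f=F_2(z)$, $N=0$ and $D=F_2'(1)\ne0$. Put $\gamma_1=\partial_aN/D$ there. Evaluating at $a=t=0$, define
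$$h(z)=\partial_a\partial_tf-\gamma_1z\,\partial_zf=\sum_jh_jz^j.$$
Then $\sum_{j\le n}h_j=\partial_aN_n-\gamma_1D_n=\partial_a(H_n/D)$. Hence, on the i.i.d. space,
$$\sup_{j\ge n}\|H_j\|_2\ge c\,\sup_{j>n}|h_j|.\tag{9}$$
Lemma 2.2 gives $\log\|h\|_{e^L}\le CL^d$. In view of (5), Lemma 3.1(a) and Corollary 3.3, it suffices to prove $\log\|h\|_{e^L}\ge cL^d$ for all large $L$.

*Part 2. The values of $h$ at the zeros of $F_2$.* By (2),
$$h(z)=-F_2(z)\sum_{s\ge0}z^{s+1}\left[\frac{\log\rho(M_2^sM_1)}{\Delta(M_2^sM_1)}-\frac{\gamma_1}{\Delta(M_2^{s+1})}\right].$$
For $\xi\in\mathbb C^m$ let $B(\xi)=(\Pi_0+\sum_l\xi_l\Pi_l)M_1$, with characteristic polynomial $\chi_\xi$. The matrix $B(0)$ is positive of rank one. Its Perron eigenvalue continues to an algebraic function $\lambda(\xi)$, holomorphic near $0$. For all large $s$, the bracket above equals $g(\mu_1^s,\dots,\mu_m^s)$, where
$$g(\xi)=\frac{\lambda(\xi)^m\log\lambda(\xi)}{\chi_\xi'(\lambda(\xi))}-\frac{\gamma_1}{\prod_l(1-\mu_l\xi_l)}=\sum_\alpha g_\alpha\xi^\alpha.$$
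Summing geometric series as in Lemma 4.2(b), we find
$$h(\mu^{-\alpha})=-g_\alpha\,\mu^{-\alpha}\prod_{\beta\ne\alpha}(1-\mu^{\beta-\alpha}).\tag{10}$$

*Part 3. The coefficients $g_\alpha$ are not all small.* We first check that $\lambda$ is not constant. The matrix $B(x,\dots,x)=((1-x)\Pi_0+xI)M_1$ is positive for $0\le x\le1$. So $\lambda$ continues analytically along this segment as the Perron eigenvalue. At $(1,\dots,1)$ we have $B=M_1$, and $\partial\lambda/\partial\xi_l=\rho(M_1)\,\ell_1\Pi_lr_1\ne0$.

Choose $\omega$ in the unit polydisc such that $\lambda(x\omega)$ is not constant in $x$, and write $g(x\omega)=\sum\tilde g_jx^j$. This is not a polynomial, because the logarithm of a non-constant algebraic function is not algebraic.

Power series satisfying a linear differential equation with polynomial coefficients include the algebraic ones, and are closed under sums, products and integration. Their coefficients satisfy linear recurrences with polynomial coefficients [18]. Hence, for all large $j$,
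$$\sum_{i=0}^bQ_i(j)\,\tilde g_{j+i}=0,$$
where the $Q_i$ are polynomials, $Q_0\ne0$ and $b\ge1$.

Put $A_j=\max_{0\le i<b}|\tilde g_{j+i}|$. The recurrence gives $A_j\le j^CA_{j+1}$ for large $j$. Since $A_j\ne0$ for arbitrarily large $j$, it follows that $A_j\ge e^{-Cj\log j}$ for all large $j$. So for every large $j$ there is $\alpha$ with
$$j\le|\alpha|<j+b,\qquad|g_\alpha|\ge e^{-Cj\log j}.$$

*Part 4. Conclusion.* For this $\alpha$, equation (10) and Lemma 2.1(b) give
$$\log\|h\|_{e^{L_\alpha}}\ge(v(M_2)+o(1))\,L_\alpha^d/d!.\tag{11}$$
Since $L_\alpha\asymp j$ and $\|h\|_{e^L}$ increases with $L$, the required bound holds for all large $L$. ∎

The constants in the two theorems can differ.

**Corollary 6.3.** *Let $M_1=\begin{pmatrix}3&1\\2&1\end{pmatrix}$ and $M_2=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with Perron eigenvalues $\rho_1=2+\sqrt3$ and $\rho_2=(3+\sqrt5)/2$. Then*
$$\lim_{n\to\infty}\frac{-\log\varepsilon_n}{n^2}=\begin{cases}\log\rho_2=0.9624\ldots&\text{for almost every i.i.d. law},\\[2pt]\big(1/\log\rho_1+1/\log\rho_2\big)^{-1}=0.5560\ldots&\text{for almost every Markov chain}.\end{cases}$$

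*Proof.* The pair has no common left or right eigenvector, so it is generic by Lemma 7.1 below. It is Lorentzian with $J=\begin{pmatrix}0&1\\1&-1\end{pmatrix}$. Here $v(M_j)=1/(2\log\rho_j)$ and $\theta(w)=1/(2w)$, so Theorem 6.1 gives the second line.

For the first line, let $\mathcal C$ be the cone spanned by $(0,1)^T$ and $(2,-1)^T$. The vector $r_2$ bisects its angle. As $M_2$ is symmetric, the segment $\mathcal C\cap\{\ell_2\zeta=1\}$ has midpoint $r_2$. Let $\Omega$ be the disc with this segment as diameter, and take $\psi=\ell_2$. Then $\widehat M_2$ contracts $\Omega$ about its centre by the factor $\rho_2^{-2}$.

The cone $M_2\mathcal C$ is spanned by $(1,1)^T$ and $(3,1)^T$. It contains $M_1\mathcal C$, which is spanned by $(1,1)^T$ and $(5,3)^T$. Hence $(\psi,\Omega)$ is a chart and $\widehat M_1\Omega\subset\widehat M_2\Omega$.

By Littlewood's subordination theorem, composition with the self-map $\widehat M_2^{-1}\widehat M_1$ is bounded on $A^2(\Omega)$. So $p_1K_{1,t}+p_2K_{2,t}$ is $K_{2,0}$ followed by an operator of norm at most $C(|p_1|+|p_2|)$, for $|t|\le1$. Its Fredholm determinant is $f$, and $K_{2,0}$ is diagonal. Thus, on the i.i.d. space, Lemma 2.2 and (5) hold with $w=v(M_2)$.

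Since $m=1$, the numbers $L_\alpha$ in (11) have bounded gaps. Therefore $\log\|h\|_{e^L}\sim v(M_2)L^2/2$. The first line now follows from (5), (9), Lemma 3.1(b) and Corollary 3.3. ∎

**Remark 6.4.** If every $v(M_j)$ is at least $v_0$, the constant $\theta(v)$ in Theorem 6.1 is at most $k^{-1/(d-1)}\theta(v_0)$. So for non-degenerate tuples the rate of the Markovian algorithm must deteriorate with the number of states, however close the matrices are to one another.

**Remark 6.5.** Corollary 6.3 shows that the exceptional set in Theorem 6.1 can be non-empty. Our proofs do not decide whether a prescribed $P$ belongs to it. We have not determined the leading constant for general non-Lorentzian tuples. The optimality in Section 5 concerns the degree of a rational approximation and makes no assertion about running time.

## 7 The Hypotheses and the Two-Dimensional Case

It remains to describe which tuples satisfy Definition 1.1.

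**Lemma 7.1.** (a) *A tuple is non-degenerate if it is generic, or if its Perron eigenvalues are not all equal.*

(b) *Almost every tuple is generic. If $M_2$ has algebraic entries, then (4) holds whenever $\mu_1,\dots,\mu_m$ are multiplicatively independent.*

(c) *For $d=2$, a tuple is generic if and only if it has no common positive left eigenvector and no common positive right eigenvector.*

*Proof.* (a) For a generic tuple, $\ell_1M_2^sr_1$ is a sum of $d\ge2$ nonzero geometric sequences with distinct ratios, so it is not geometric. The second claim holds because $(\ell_iM_j^sr_i)^{1/s}\to\rho(M_j)$.

(b) Near a matrix with simple spectrum, the following functions form part of a real coordinate system: $\log|\mu_l|$ for each real $\mu_l$, and $\log|\mu_l|$ and $\arg\mu_l$ for one member of each conjugate pair. For $\beta\ne0$, both $\log|\mu^\beta|$ and $\arg\mu^\beta$ are affine in these coordinates with integer slopes, and they are not both constant.

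Locally, the set where $|1-\mu^\beta|<e^{-|\beta|}$ therefore has measure $O(e^{-|\beta|})$, and the set where $\mu^\beta=1$ is null. The Borel–Cantelli lemma gives (4) almost everywhere. Given $M_2$, each condition $\ell_1\Pi_lr_1=0$ puts a Perron vector of $M_1$ in a fixed proper subspace, which happens only on a null set. The statement about algebraic entries is Liouville's inequality.

(c) Condition (4) is automatic when $m=1$. The rank-one projection $\Pi_1$ has kernel spanned by $r_2$ and range $\ker\ell_2$. So $\ell_1\Pi_1r_1=0$ exactly when $r_1\parallel r_2$ or $\ell_1\parallel\ell_2$, while $\ell_1\Pi_0r_1$ is always positive.

The tuple thus fails to be generic exactly when every pair $i,j$ has $r_i\parallel r_j$ or $\ell_i\parallel\ell_j$. If the union of two equivalence relations contains all pairs, then so does one of them. ∎

Lorentzian tuples exist in every dimension. With $J=\mathbf 1\mathbf 1^T-I$, every positive vector $r$ has $r^TJr>0$, so only the symmetry of the matrices $JM_j$ is required. For $d=2$ this says that each $M_j$ has equal diagonal entries.

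For $d\ge3$ we leave the degenerate tuples untreated. For $d=2$ every tuple is accounted for.

**Corollary 7.2.** *Every tuple of positive invertible $2\times2$ matrices falls into exactly one of the following cases.*

(a) *There is a common positive left or right eigenvector, and all the Perron eigenvalues are equal. Then $\gamma^{(n)}=\gamma$ whenever $\gamma^{(n)}$ is defined.*

(b) *There is such an eigenvector, and the Perron eigenvalues are not all equal. Then $\gamma$ is a rational function of $P$, and yet $-\log\varepsilon_n(P)\asymp n^2$ for almost every $P$.*

(c) *There is no such eigenvector. Then $-\log|\gamma^{(n)}(P)-\gamma(P)|\asymp n^2$ for almost every $P$. On any compact set of positive stochastic matrices with positive measure, the logarithm of the best error among rational functions of degree at most $n$ is also of order $-n^2$.*

*Proof.* In cases (a) and (b), $\rho$ is multiplicative on products. Hence $\gamma=\sum_i\pi_i\log\rho(M_i)$, where $\pi$ is the stationary distribution of $P$, and this is rational in $P$. In case (a), formula (2) gives $N_n=D_n\log\rho(M_1)$. The remaining claims follow from Lemma 7.1, Theorem 6.1 and Corollary 5.3. ∎
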